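# HOW FAR THE MINIMAL SPANNING TREE CAN GUIDE WINDOW SELECTION IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chaudhuri, Chaudhuri and Murthy obtained the window width of a kernel density estimate from the length of the minimal spanning tree of the data. We ask how well any rule can do if it sees the whole tree, with its edge lengths, but not the coordinates. We consider the box kernel and uniform densities on subsets of a fixed cube in $\mathcal R^q$, $q\ge2$, with volume bounded below. A rule is judged by the worst ratio of its mean integrated squared error to that of the best fixed width. For $n$ observations the smallest attainable ratio is $n^{1/(q+1)^3}$, up to a logarithmic factor, although a rule using the coordinates keeps the ratio bounded. The lower bound comes from two connected sets, depending on $n$, whose weighted trees have nearly the same law in total variation and whose best widths differ by a power of $n$. Every tree rule also suffers essentially this loss on one fixed set, for infinitely many $n$. If only the length of the tree is used and the volume bound is small enough, the exact exponent is $1/((q+1)(q+2))$.

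Probability density estimation  Kernel method  Window selection  Minimal spanning tree  Lower bound  Total variation

## 1. INTRODUCTION

The subject of this paper is the information that the minimal spanning tree (MST) of a sample carries about the proper amount of smoothing. The accuracy of the kernel estimate of Parzen [1] and Cacoullos [2] depends mainly on its window width, which in practice has to be found from the data.

Several ways of finding it are known to be nearly as good as the best width. For regular kernels, Stone [3] showed that cross-validation is asymptotically optimal for every bounded density. Devroye and Lugosi [4] came within a constant factor of the best $L_1$ error for every univariate density. Hall and Marron [5] gave lower bounds on how closely the best width can be estimated. In all this work the coordinates of the data are available.

A different line of work uses the MST. Chaudhuri, Chaudhuri and Murthy [6] argued that the width should reflect both the number of points and their arrangement. They took $h_n=(l_n/n)^{1/q}$, where $l_n$ is the length of the MST, and proved consistency on bounded sets under some assumptions. Kandanaarachchi and Hyndman [7] used a single edge length of the tree. Hyndman, Kandanaarachchi and Turner [8] recently analysed a quantile of the edge lengths, again with a view to consistency. These studies leave open whether some better function of the tree could compete with cross-validation.

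It is known that summaries of the tree lose information. By Steele's theorem [9], the first-order growth of $l_n$ on a bounded set depends on the density $f$ only through $\int f^{1-1/q}$. The closest work to ours is that of Vishwanath *et al.* [10], who described families of densities with the same limiting normalized Betti numbers. Beers *et al.* [11] studied the deterministic point sets that share a persistence diagram. Such results do not bound the performance of an arbitrary function of the random tree, which may use rare edges, fluctuations and the way the edges are joined. For that purpose the laws of the trees themselves must be close.

We construct sets for which this is so. Two combs are joined by a thin bar. In one set the combs interlock and look like a solid block. In the other, one comb has been turned over and the teeth are exposed. The tree cannot tell which has happened. This gives a lower bound for all tree rules, and a new rule attains it up to a logarithm. Table 1 collects the results.

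Table 1. Worst-case loss against the best fixed width, for the box kernel and the uniform densities of Section 2 (constants omitted)

| Rule | Loss factor | $q=2$ |
|---|---|---|
| $(l_n/n)^{1/q}$ | at least $n^{(q-1)/(q(q+1))}$ | at least $n^{1/6}$ |
| Best function of $l_n$ (small volume bound) | $n^{1/((q+1)(q+2))}$ | $n^{1/12}$ |
| Best function of the weighted tree | $n^{1/(q+1)^3}$, within a factor $(\log n)^{1/(q+1)^2}$ | about $n^{1/27}$ |
| Best function of the coordinates | bounded | bounded |

The problem and the new rule are described in Section 2, and the theorems are proved in Section 3. Section 4 gives some further consequences.

## 2. FORMULATION AND PROPOSED WINDOW

Fix $q\ge2$ and $0<v_0\le1$. Let $\mathscr U$ be the class of Borel sets $A\subseteq[-1,1]^q$ with volume $|A|\ge v_0$. Let $X_1,\dots,X_n$ be independent with density $f=1_A/|A|$. As in reference [6], take $K=2^{-q}1_{[-1,1]^q}$ and

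$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-q}K(x/h).$$

For a width $H>0$, which may depend on the data, put

$$R_A(H)=E\int(f_{n,H}-f)^2,\qquad R_A^*=\inf_{h>0}R_A(h),\qquad \rho_n(H)=\sup_{A\in\mathscr U}\frac{R_A(H)}{R_A^*}.$$

Let $T_n$ be the almost surely unique MST, recorded as a tree on the labels $1,\dots,n$ together with the exact length of each edge. A *tree rule* is any positive measurable function of $(n,T_n)$. A *length rule* is any positive measurable function of $(n,l_n)$. Throughout,

$$\varepsilon=n^{-1/(q+1)}.$$

The proposed rule compares the proportion of isolated points with the proportion expected in a homogeneous pattern. Comparisons of this kind go back to Clark and Evans [12]. Here the excess serves as a measure of the border of $A$.

Let $\tau$ be the volume of the unit ball and $\beta_u$ the uniform density on the ball of radius $u$ about the origin. Define $r$ by $n\tau r^q=1$, and let $r_0=\varepsilon^{1/q}r$. Let $\psi=\beta_{r_0}*\beta_{r_0}$, and write $\psi(d)$ for its value at distance $d$ from the origin.

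*Algorithm TW (tree window).*

*Step 1.* Find the length $d_i$ of the shortest edge of $T_n$ at vertex $i$. This is the distance from $X_i$ to its nearest neighbour.

*Step 2.* Compute
$$\hat\pi=\frac1n\#\{i:d_i>r\},\qquad \hat\lambda=\frac1{n(n-1)}\sum_i\psi(d_i),\qquad \hat p=\max(\hat\pi-e^{-\hat\lambda},\varepsilon).$$

*Step 3.* Take $H_{TW}=r\,\hat p^{-\alpha}$, where $\alpha=(q+2)/(q+1)^2$.

The rule uses neither $|A|$ nor $v_0$.

## 3. THEORETICAL STUDY

In each part of this section the lemmas are stated first, with proofs deferred to the Appendix, and the theorems are then proved. The letters $c,C$ denote positive constants that depend only on $q$ and $v_0$ unless stated otherwise. We write $\asymp$ for equality up to such constants, and $n$ is always sufficiently large.

### 3.1. *The error of a random window*

Define

$$\omega_A(h)=\sup_{|z|_\infty\le h}|A\,\triangle\,(A+z)|,\qquad m_A=\inf_{h>0}\Big[\omega_A(h)+\frac1{nh^q}\Big].$$

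The function $\omega_A$ is non-decreasing and subadditive, and $\omega_A(2)=2|A|$. Hence

$$\omega_A(uh)\le(1+u)\,\omega_A(h),\qquad c\min(h,1)\le\omega_A(h)\le C. \tag{1}$$

It follows that

$$c\varepsilon\le m_A\le C,\qquad \omega_A(h)\le Cm_A\big[1+(nh^qm_A)^{1/q}\big]. \tag{2}$$

For the last inequality, take $h_*$ with $\omega_A(h_*)+1/(nh_*^q)\le2m_A$. Then $h_*\ge(2nm_A)^{-1/q}$, and we apply (1) with $u=h/h_*$.

We also use two elementary facts. First, $|\omega_A-\omega_{A'}|\le2|A\triangle A'|$. Second, a union of $N$ convex subsets of $[-1,1]^q$ has $\omega(h)\le CNh$.

**Lemma 1.** Let $A\in\mathscr U$, let $H>0$ be any function of the data, and let $t>0$.

(i) If $t\le1/2$ and $P(H\le t)\ge1/3$, then $R_A(H)\ge c/(nt^q)$.

(ii) If $P(H\ge t)\ge1/3$, then $R_A(H)\ge c\,\omega_A(t)-C/(nt^q)$.

(iii) If $\nu>2q$, then
$$R_A(H)\le C_\nu\Big[E\,\omega_A(H)+\frac{\{E\max(1,t/H)^\nu\}^{2q/\nu}}{nt^q}\Big].$$

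(iv) $R_A(h)\asymp\omega_A(h)+1/(nh^q)$ for every non-random $h$. In particular $R_A^*\asymp m_A$.

### 3.2. *Two sets with almost the same tree*

*Construction.* Let $B_0=[-1,0]\times[-1,1]^{q-1}$. A *base* is a pair $(B,Q)$ with the following properties.

- $B$ is a finite union of compact convex sets with non-empty interiors. Its interior is connected, and $B_0\subseteq B\subseteq[-1,1]^q$.
- $Q\subseteq[-1,1]^q$ is an axis-parallel cube of half-side $3a$, centred on the hyperplane $x_1=0$, and $B\cap Q=B_0\cap Q$.

The simplest base is $B=B_0$, $Q=[-1,1]^q$. General bases are needed only for Theorem 2.

Move the origin to the centre of $Q$. With constants $\kappa>0$ and $L\ge16$ to be chosen in Lemma 2, put

$$s=(\kappa\log n/n)^{1/q},\qquad g=Ls,\qquad N=\lceil\varepsilon/g\rceil,\qquad w=a/(2N).$$

Thus $w$ is of order $g/\varepsilon$, so $w\to0$ and $w/g\to\infty$. Let $F=[-a,a]^{q-2}$; this factor is omitted when $q=2$. For $0\le j<2N$ define the *teeth*

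$$D_j=I_j\times[a+jw,\;a+(j+1)w-g]\times F,$$

where $I_j=[0,a-g]$ for even $j$ and $I_j=[g,a]$ for odd $j$. Define two combs and a bar by

$$U=B\cup\bigcup_{j\text{ even}}D_j,\qquad V=\big([a,2a]\times[-2a,2a]\times F\big)\cup\bigcup_{j\text{ odd}}D_j,$$

$$W=\{x:0\le x_1\le a,\ x_2^2+\dots+x_q^2\le s^2\}.$$

Let $\sigma$ be the reflection $x_2\mapsto-x_2$, and set

$$A_0=U\cup W\cup V,\qquad A_1=U\cup W\cup\sigma V.$$

Both sets belong to $\mathscr U$, have connected interiors, and have the same volume. The distance from $U$ to $V$, and from $U$ to $\sigma V$, is at least $g$. In this subsection the constants may also depend on the base, on $\kappa$ and on $L$.

**Lemma 2.** For every base and every $k>0$, the constants $\kappa$ and $L$ can be chosen so that the laws of $T_n$ under $A_0$ and $A_1$ are within $n^{-k}$ in total variation for all large $n$.

**Lemma 3.** For all $h>0$, $\omega_{A_0}(h)\le C(h+\varepsilon)$ and $\omega_{A_1}(h)\le Ch/w$. For $h\le w/2$, $\omega_{A_1}(h)\ge ch/w$.

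With Lemma 1(iv), this shows that the best width has order $\varepsilon$ for $A_0$ and order $\varepsilon w^{1/(q+1)}$ for $A_1$. Put

$$\Gamma=(\varepsilon\log n)^{-1/(q+1)^2}=\frac{n^{1/(q+1)^3}}{(\log n)^{1/(q+1)^2}}.$$

**Theorem 1** (lower bound). Fix a base and take $k=1$ in Lemma 2. For all large $n$ and every tree rule $H$ there is $i\in\{0,1\}$ such that

$$R_A(H)\ge c\,\Gamma R_A^*$$

for every $A\in\mathscr U$ with $A\supseteq A_i$ and $|A\setminus A_i|\le n^{-2}$. In particular, $\rho_n(H)\ge c\,\Gamma$ for every tree rule.

*Proof.* We use Le Cam's two-point argument. Define $t$ by $1/(nt^q)=\varepsilon\Gamma$, so that $t\to0$. Since $nw^q\asymp\varepsilon^{-q}\log n=(\varepsilon\Gamma^{q+1})^{-(q+1)}$, we have

$$t/w\asymp\varepsilon\Gamma^{q+2}.$$

This tends to $0$, because $q+2<(q+1)^2$. Lemma 3 therefore gives

$$m_{A_0}\le C\varepsilon,\qquad m_{A_1}\le C(nw^q)^{-1/(q+1)}\le C\varepsilon\Gamma^{q+1},\qquad \omega_{A_1}(t)\ge c\,\varepsilon\Gamma^{q+2}.$$

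Replacing $A_i$ by $A$ changes $\omega$ and $m$ by at most $2n^{-2}$. It changes the law of the sample by at most $1/n$ in total variation.

Suppose that $P(H\le t)\ge1/2$ under $A_0$, and take $i=0$. Then $P(H\le t)\ge1/3$ under $A$. By Lemma 1(i), $R_A(H)\ge c\,\varepsilon\Gamma$, while $R_A^*\le C\varepsilon$.

Otherwise take $i=1$. By Lemma 2, $P(H>t)\ge1/2-2/n\ge1/3$ under $A$. By Lemma 1(ii),

$$R_A(H)\ge c\,\varepsilon\Gamma^{q+2}-C\varepsilon\Gamma\ge c'\varepsilon\Gamma^{q+2},$$

while $R_A^*\le C\varepsilon\Gamma^{q+1}$. □

The sets in Theorem 1 change with $n$, whereas Stone's theorem concerns a fixed density. The next theorem removes this difference, within the class of supports admitted in reference [6].

**Theorem 2** (a fixed set). For every tree rule $H$ there is a set $A\in\mathscr U$, not depending on $n$, such that

$$\frac{R_A(H)}{R_A^*}\ge\frac{n^{1/(q+1)^3}}{\log n}\quad\text{for infinitely many }n.$$

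The set is compact and path connected, is the closure of its connected interior, and has a boundary of volume zero.

*Proof.* We choose cubes $Q_j$, integers $n_j$ and sets $B_j$ for $j\ge1$ by induction, starting from $B_0$. Let $Q_j$ have centre $(0,2^{-j},0,\dots,0)$ and half-side at most $2^{-j-2}$. For $j\ge2$ require also $|Q_j|\le2^{-(j-1)}n_{j-1}^{-2}$. The cubes are disjoint, so $(B_{j-1},Q_j)$ is a base.

Take $n_j>n_{j-1}$ so large that Theorem 1 applies to this base and its bound $c\,\Gamma$ exceeds $n_j^{1/(q+1)^3}/\log n_j$. Let $B_j$ be the set $A_i$ supplied by that theorem.

Put $A=\bigcup_jB_j$. Then $|A\setminus B_j|\le n_j^{-2}$, so the inequality holds at every $n_j$.

Since the cubes shrink to a point of $B_0$, the set $A$ is compact. It is an increasing union of path connected sets whose interiors are connected and together dense in $A$. Its boundary lies in $\bigcup_j\partial B_j$. The stated properties follow. □

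### 3.3. *Attaining the exponent*

For $A\in\mathscr U$ define

$$Z=(\beta_r*f)(X_1),\qquad\lambda=\int f\,(\psi*f),\qquad p=\max\big(Ee^{-Z}-e^{-\lambda},\,\varepsilon\big).$$

Note that $0\le Z\le1/|A|$ and $\varepsilon\le p\le1$.

**Lemma 4.** $E(\hat p-p)^2\le C\varepsilon^2$.

**Lemma 5.** (i) $p\le Cm_A$. (ii) For $1\le u\le\varepsilon^{-1/q}$, $\omega_A(ur)\le C(m_A+up)$.

No regularity of $A$ is assumed in these lemmas.

**Theorem 3** (upper bound). $\rho_n(H_{TW})\le Cn^{1/(q+1)^3}$.

*Proof.* Write $m=m_A$, $\eta=1/(q+1)^2$, $u=p^{-\alpha}$ and $t=ur$. Then $q\alpha=1-\eta$ and $\alpha=\eta+1/(q+1)$. In particular $\alpha<1/q$, so $1\le u\le\varepsilon^{-1/q}$.

Let $Y=|\hat p-p|/\varepsilon$. Since $p,\hat p\ge\varepsilon$, both $H_{TW}/t$ and $t/H_{TW}$ are at most $(1+Y)^\alpha$. By Lemma 4, $EY^2\le C$. Applying (1) and Lemma 1(iii) with $\nu=2/\alpha>2q$, we obtain

$$R_A(H_{TW})\le C\,[\omega_A(ur)+u^{-q}].$$

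By Lemma 5(i), $u^{-q}=p^{1-\eta}\le Cmp^{-\eta}$. By (2) and Lemma 5(ii),

$$\frac{\omega_A(ur)}m\le C\big[1+u\min(m^{1/q},\,p/m)\big]\le C\big[1+up^{1/(q+1)}\big]\le Cp^{-\eta}.$$

Here the minimum was bounded by the geometric mean with weights $q/(q+1)$ and $1/(q+1)$. Finally, $p^{-\eta}\le\varepsilon^{-\eta}=n^{1/(q+1)^3}$ and $m\asymp R_A^*$. □

### 3.4. *Rules that use only the length*

**Lemma 6.** There are $c_1,C_1>0$, depending only on $q$, such that for every $A\in\mathscr U$ with $|A|\ge1$,

$$P\big(c_1\le l_n/n^{1-1/q}\le C_1\big)\ge0.99.$$

**Theorem 4.** Let $\gamma=1/((q+1)(q+2))$.

(i) The width $h_n=(l_n/n)^{1/q}$ has $\rho_n(h_n)\ge cn^{(q-1)/(q(q+1))}$.

(ii) There is $v(q)>0$ such that, if $v_0\le v(q)$, every length rule has $\rho_n(H)\ge cn^\gamma$.

(iii) The non-random width $t=n^{-(q+1)/(q(q+2))}$ has $\rho_n(t)\le Cn^\gamma$.

Thus, for small $v_0$, the length of the tree is of no help in the worst case.

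*Proof.* For $0<t<1$ let $M=\lceil1/t\rceil$, and consider the comb

$$G_t=B_0\cup\bigcup_{j=0}^{M-1}[0,1]\times\Big[\frac jM,\frac{j+1/2}M\Big]\times[-1,1]^{q-2}.$$

It is a union of $M+1$ boxes, so $\omega_{G_t}(h)\le Ch/t$. A shift by $1/(2M)$ in the second coordinate moves the teeth into the gaps. Hence

$$\omega_{G_t}(t)\ge c,\qquad m_{G_t}\le C(nt^q)^{-1/(q+1)}. \tag{3}$$

(i) Take $t=(c_1n^{-1/q})^{1/q}$. By Lemma 6, $P(h_n\ge t)\ge0.99$ under $G_t$. By Lemma 1(ii) and (3), the ratio is at least $c(nt^q)^{1/(q+1)}\asymp n^{(q-1)/(q(q+1))}$.

(ii) Take $t$ as in (iii), so that $nt^q=n^{1/(q+2)}$. Let $\log\zeta$ be uniform on $[-\Lambda,0]$, and draw the sample either from $\zeta B_0$ or from $\zeta G_t$. Scaling adds $\log\zeta$ to $\log l_n$. By Lemma 6, the two resulting laws of $l_n$ are therefore within

$$0.02+\Lambda^{-1}\log(C_1/c_1)$$

in total variation. Choose $\Lambda$ to make this at most $1/6$, and put $v(q)=e^{-q\Lambda}$. All the scaled sets then belong to $\mathscr U$.

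Consequently there is a value of $\zeta$ for which either $P(H\le t)\ge1/2$ under $\zeta B_0$, or $P(H>t)\ge1/3$ under $\zeta G_t$. In the first case Lemma 1(i) gives a ratio of at least $cn^{-1/(q+2)}/\varepsilon=cn^\gamma$. In the second, (3) remains valid for $\zeta G_t$ with other constants, and Lemma 1(ii) gives at least $c(nt^q)^{1/(q+1)}=cn^\gamma$.

(iii) Write $m=m_A$. By (2), $1/(nt^qm)\le Cn^\gamma$. By (1) and (2),

$$\omega_A(t)/m\le C\min\big(1+(nt^qm)^{1/q},\,1/m\big)\le C(nt^q)^{1/(q+1)}=Cn^\gamma.$$

Now apply Lemma 1(iv). □

*Note.* If the coordinates may be used, there is a rule with $\rho_n(H)\le C$. This is the familiar behaviour of cross-validation [3] and is not claimed as new. A short verification for the present kernel and class is included at the end of the Appendix.

## 4. SOME APPLICATIONS

### 4.1. *Dendrograms and persistence diagrams*

The single-linkage dendrogram, the zero-dimensional Rips persistence diagram, the nearest neighbour distances and all sums of powers of the edge lengths are functions of $T_n$. By Lemma 2, any test between $A_0$ and $A_1$ based on all of them together has error probabilities with sum at least $1-n^{-k}$. Theorems 1 and 2 apply to every width computed from them.

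### 4.2. *Other kernels*

The proofs of Theorems 1 and 2 use only parts (i), (ii) and (iv) of Lemma 1. These parts hold whenever $K$ is an even probability density with a finite first moment and $\sup_{u\ge1}|\hat K(u\xi)|$ is square integrable.

Indeed, the bias bounds in the Appendix need only (1), the first moment and the $L_1$-continuity of translations of $K$. The above supremum replaces the majorant used there. In part (i), with $t$ small, one integrates over $1\le|\xi|_\infty\le c/t$.

So both theorems hold for the Gaussian and Epanechnikov kernels. They then cover the edge-length widths of references [7, 8] when these are applied without a preliminary rescaling of the data.

## 5. DISCUSSIONS

The loss in Theorem 1 is not the price of an unknown density as such, since the coordinates remove it. The tree can detect the amount of border at the scale of the interpoint distance, and Algorithm TW exploits this. It cannot detect whether a piece of border faces empty space or another part of the set a little farther away. The correct width depends on exactly this distinction.

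The results are asymptotic and concern the worst case. For a fixed finite union of convex bodies, the non-random width $\varepsilon$ already has the optimal order. No experiments are reported here, and the constant in Algorithm TW has not been tuned.

Two questions remain open. Theorems 1 and 3 differ by the factor $(\log n)^{1/(q+1)^2}$, which comes from the gap $g$ that keeps edges from crossing between the combs. Also, the lower bound passes to every class containing the densities considered here, but the upper bound is proved only for uniform densities. The exact exponent for all bounded densities may be larger.

## 6. SUMMARY

We have examined how far the MST window of Chaudhuri, Chaudhuri and Murthy can be improved, for the box kernel and uniform densities on sets of volume at least $v_0$ in a cube. In the plane, their formula loses a factor of at least order $n^{1/6}$ in the worst case. For small $v_0$, the best function of the tree length loses $n^{1/12}$. The best function of the entire weighted tree loses $n^{1/27}$, up to a logarithm. A bounded loss requires information that is not in the tree.

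## APPENDIX

Below, $\|\cdot\|$ is the $L_2$ norm, $v=|A|$, and the subscript $A$ is dropped from $\omega$ and $m$.

### *Proof of Lemma 1*

Let $b(h)=\|K_h*f-f\|^2$ and $S(h)=\|f_{n,h}-K_h*f\|^2$. Then

$$\tfrac12b(h)-S(h)\le\|f_{n,h}-f\|^2\le2b(h)+2S(h). \tag{A1}$$

We first show that $b(h)\asymp\omega(h)$. The upper bound is Jensen's inequality. For the lower bound put $e=1_A-K_h*1_A$. If $|z|_\infty\le h/q$, then $K_h*1_A$ changes by at most $\sum_j|z_j|/(2h)\le1/2$ between $x$ and $x+z$. Hence $|e(x+z)-e(x)|\ge1/2$ wherever $1_A(x+z)\ne1_A(x)$. Integrating gives $|A\triangle(A+z)|\le16\|e\|^2$, and subadditivity gives $\omega(h)\le16q\|e\|^2$.

For non-random $h$,

$$R_A(h)=b(h)+n^{-1}\big[(2h)^{-q}-\|K_h*f\|^2\big].$$

The subtracted term is $O(1/n)=o(\varepsilon)$. In view of (2), this proves (iv).

Let $\phi$ and $\phi_n$ be the true and empirical characteristic functions. Recall that $\hat K(\xi)=\prod_j(\sin\xi_j)/\xi_j$. Define

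$$\bar S(t)=(2\pi)^{-q}\int\prod_j\min\big(1,(t\xi_j)^{-2}\big)\,|\phi_n(\xi)-\phi(\xi)|^2\,d\xi.$$

By Plancherel's identity, $S(h)\le\max(1,t/h)^{2q}\bar S(t)$ for all $h$ simultaneously. By the inequalities of Hoeffding and Minkowski, $\{E\bar S(t)^y\}^{1/y}\le C_y/(nt^q)$ for every $y\ge1$. Part (ii) follows from the left side of (A1). Part (iii) follows from the right side and Hölder's inequality.

For (i), write $\phi(\xi)=|\phi(\xi)|e^{i\vartheta(\xi)}$ and put

$$\Phi(\xi)=\operatorname{Im}\big(e^{-i\vartheta(\xi)}\phi_n(\xi)\big)=\frac1n\sum_j\sin\big(\xi\cdot X_j-\vartheta(\xi)\big).$$

The summands have mean zero. If $h\le t$ and $|\xi|_\infty\le1/t$, then $\hat K(h\xi)$ is real and at least $(\sin1)^q$. Therefore

$$|\hat K(h\xi)\phi_n(\xi)-\phi(\xi)|\ge c|\Phi(\xi)|.$$

If $|\xi|_\infty\ge1$, the part of $[-1,1]^q$ on which $|\sin(\xi\cdot x-\vartheta)|\le\delta$ has volume at most $C\delta$. Since $f\le1/v_0$, the summands have variance at least $c$. By the Berry–Esseen theorem there is $c'>0$ with $P(n\Phi(\xi)^2\le c')\le1/6$, uniformly in such $\xi$ and in $A$. Hence

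$$E\big[\Phi(\xi)^2\,1\{H\le t\}\big]\ge c'/(6n).$$

Integration over $1\le|\xi|_\infty\le1/t$ proves (i). □

### *Proof of Lemma 2*

We find a place in the bar at which the tree splits into independent pieces. The marking used for this purpose is a version of Nummelin's splitting technique [13].

*Step 1. Marked cells.* In the part $a/3\le x_1\le2a/3$ of $W$, lay out $\lfloor a/(36s)\rfloor$ consecutive cylindrical *cells* of length $12s$.

Consider one cell, with origin at its centre and unit of length $s$. Let $e_1,e_2$ be the first two coordinate vectors. Let $E^0$ be the ball of radius $1/2$ about $e_2/2$, and let $E^\pm$ be the balls of radius $\delta\le1/2$ about $\pm3e_1$. For $y^\pm\in E^\pm$ define

$$\Psi(y)=\big(|y-y^-|,\ |y-y^+|,\ y_3,\dots,y_q\big).$$

Its Jacobian $J$ is non-zero when $y^\pm=\pm3e_1$ and $y=e_2/2$. Also $|J|\le1$, since the rows of the derivative are unit vectors.

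Apply the inverse function theorem to $(y^-,y^+,y)\mapsto(y^-,y^+,\Psi(y))$. It yields $\delta$ and an open box $O$, depending only on $q$, with the following property. For all $y^\pm\in E^\pm$, the map $\Psi$ takes an open set $G(y^-,y^+)\subseteq E^0$ diffeomorphically onto $O$.

Suppose the cell contains exactly three sample points $y^-\in E^-$, $y^+\in E^+$ and $y^0\in G(y^-,y^+)$. Then *mark* it with probability $|J(y^0)|$, using independent auxiliary randomness. No other cell is marked. By the change of variables formula:

> (A2) Given that the cell is marked, $y^-$, $y^+$ and $\Psi(y^0)$ are independent and uniform on $E^-$, $E^+$ and $O$.

*Step 2. A marked cell exists.* Suppose first that the sample size is Poisson with mean $n$. The cells are then independent. Each is marked with probability at least $c(ns^q)^3\exp(-Cns^q)$, where $c,C$ depend only on $q$.

Since $ns^q=\kappa\log n$, we can fix $\kappa$ so small that this probability is at least $n^{-1/(2q)}$. The number of cells is of order $(n/\log n)^{1/q}$. The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. Thus, for a sample of size $n$,

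$$P(\text{no marked cell})\le e\sqrt n\,\exp\big(-n^{1/(3q)}\big).$$

*Step 3. All edges are shorter than $g$.* Let $A$ be $A_0$ or $A_1$. Deleting an MST edge of length at least $g$ leaves two sets of sample points at distance at least $g$. Since $A$ is connected, some point of $A$ is equidistant from these sets. That point is at distance at least $g/2$ from the whole sample.

Fix a maximal $g/5$-separated subset of $A$; it has at most $Cg^{-q}\le n$ points. In the above event, a ball of radius $g/4$ about one of these points contains no sample point.

Every ball of radius $g/4$ centred in $A$ meets $A$ in volume at least $cs^{q-1}g$, where $c$ does not depend on $L\ge16$. For a centre in $W$, the ball contains a segment of the bar of length $g/8$. For any other centre, it lies in a fixed convex body or in a box with all sides at least $g$, and the volume is at least $cg^q$. Hence

$$P(\text{some edge has length}\ge g)\le n\exp(-cL\kappa\log n).$$

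Fix $L$ so that this is at most $n^{-k}/3$.

*Step 4. The tree splits.* Suppose there is a marked cell, and take the leftmost one. Let $\mathcal L$ consist of $y^-$, the sample points in $U$, and the sample points in the bar to the left of the cell. Let $\mathcal M$ consist of all the remaining sample points except $y^0$. Define

$$T'=\operatorname{MST}(\mathcal L)\cup\{y^-y^0,\ y^0y^+\}\cup\operatorname{MST}(\mathcal M).$$

We claim that $T_n=T'$ if all edges of $T_n$ are shorter than $g$.

The two combs are at distance at least $g$ from each other and from the middle third of the bar. The left comb is also that far from the right third, and the right comb from the left third. Thus an edge joining two of the groups $\mathcal L$, $\{y^0\}$, $\mathcal M$ has both ends in $W$.

Each $y\in\{y^-,y^0,y^+\}$ differs in its first coordinate by at least $2s$ from every other sample point of $W$. Suppose that $x,x'\in W$ are sample points with $x_1<y_1<x_1'$. Then

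$$|x-y|^2\le(y_1-x_1)^2+4s^2<(x_1'-x_1)^2\le|x-x'|^2,$$

and likewise $|x'-y|<|x-x'|$. So $xx'$ is the strictly longest side of a triangle, and it cannot be an MST edge.

The only possible edges between the groups are therefore $y^-y^0$ and $y^0y^+$. Both are present because $T_n$ is connected. The remaining edges form spanning trees of $\mathcal L$ and $\mathcal M$, which must be minimal. This proves the claim.

*Step 5. The law of $T'$.* Condition on the position of the leftmost marked cell, on the labels of $y^-,y^0,y^+$, and on the set of labels in $\mathcal L$. Each such event has the same probability under $A_0$ and $A_1$. The requirement that no earlier cell is marked involves only points to the left of the cell.

By (A2), the following are conditionally independent:

- the configuration $\mathcal L$;
- the pair of lengths $(|y^0-y^-|,|y^0-y^+|)$;
- the configuration $\mathcal M$.

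The first two have the same law under both sets. In the third, $y^+$ is uniform on $E^+$, and the other points are independent and uniform on the part of $A_i$ beyond the cell. The reflection $\sigma$ preserves $E^+$ and maps this part of $A_0$ onto the corresponding part of $A_1$. Since $\sigma$ is an isometry, the labelled weighted tree $\operatorname{MST}(\mathcal M)$ has the same law in both cases.

Hence, on the event that a marked cell exists, $T'$ has the same law under $A_0$ and $A_1$. By Steps 2–4, the laws of $T_n$ differ by at most $2n^{-k}/3+e\sqrt n\exp(-n^{1/(3q)})\le n^{-k}$. □

### *Proof of Lemma 3*

The set $A_0$ differs from the fixed set

$$B\cup\big([a,2a]\times[-2a,2a]\times F\big)\cup\big([0,a]\times[a,2a]\times F\big)$$

by volume at most $C(Ng+g+s^{q-1})\le C\varepsilon$. The fixed set is a finite union of convex sets, which gives the first bound. The set $A_1$ is a union of at most $C/w$ convex sets, which gives the second.

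For the third, shift $A_1$ by $h\le w/2$ in the positive $x_2$ direction. Each of the $N$ even teeth then covers a slab of volume $(a-g)h(2a)^{q-2}$ just above its former position. These slabs are disjoint, and up to null sets they lie outside $A_1$. □

### *Proof of Lemma 4*

Let $M_j(u)$ be the number of other sample points within distance $u$ of $X_j$. Since $f\le1/v_0$ and $n\tau r_0^q=\varepsilon$,

$$EM_j(r)^2\le C,\qquad EM_j(2r_0)^2\le C\varepsilon,\qquad E\big[M_j(2r_0)\,(M_j(2r_0)-1)\big]\le C\varepsilon^2.$$

Also $0\le\psi\le n/\varepsilon$, and $\psi$ vanishes beyond distance $2r_0$.

We have $E\hat\pi=E(1-Z/n)^{n-1}=Ee^{-Z}+O(1/n)$. The sum $\sum_{j\ne1}\psi(|X_1-X_j|)$ has mean $(n-1)\lambda$. It exceeds $\psi(d_1)$ by an amount between $0$ and $(n/\varepsilon)M_1(2r_0)(M_1(2r_0)-1)$. Hence $|E\hat\lambda-\lambda|\le C\varepsilon$.

For the variances we use the Efron–Stein inequality [14] in the following form. If $\Theta$ is a function of independent variables $X_1,\dots,X_n$ and $\Theta_j$ does not depend on $X_j$, then $\operatorname{Var}\Theta\le\sum_jE(\Theta-\Theta_j)^2$.

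Deleting $X_j$ changes $\#\{i:d_i>r\}$ by at most $1+M_j(r)$. It changes $\sum_i\psi(d_i)$ by at most $2(n/\varepsilon)M_j(2r_0)$. Therefore

$$\operatorname{Var}\hat\pi\le C/n,\qquad\operatorname{Var}\hat\lambda\le C/(n\varepsilon).$$

Both are at most $C\varepsilon^2$, because $\varepsilon^3\ge1/n$ for $q\ge2$. The maps $x\mapsto e^{-x}$ on $[0,\infty)$ and $x\mapsto\max(x,\varepsilon)$ are 1-Lipschitz, so the lemma follows. □

### *Proof of Lemma 5*

By (2), $\omega(3r)\le Cm$. Let $\chi(z)=\int f(x)f(x+z)\,dx$. Then

$$0\le1/v-\chi(z)\le Cm\quad\text{for }|z|\le3r,\qquad EZ=\int\beta_r\chi,\qquad\lambda=\int\psi\chi. \tag{A3}$$

(i) Since $Z\le1/v$, (A3) shows that $E|Z-1/v|$ and $|\lambda-1/v|$ are at most $Cm$. Hence $|Ee^{-Z}-e^{-\lambda}|\le Cm$. Also $\varepsilon\le Cm$ by (2).

(ii) We first bound $\operatorname{Var}Z$. Convolution with $\beta_r$ does not increase the $L_2$ norm, so

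$$\lambda=\|\beta_{r_0}*f\|^2\ge\int(\beta_{r_0}*f)\,(\beta_r*\beta_{r_0}*f)=\int(\psi*\beta_r)\chi.$$

The function $\psi*\beta_r-\beta_r$ has integral zero and vanishes for $|z|>3r$. Its $L_1$ norm is at most $Cr_0/r=C\varepsilon^{1/q}$. By (A3), therefore, $EZ\le\lambda+C\varepsilon^{1/q}m$.

Strong convexity of $e^{-x}$ on $[0,1/v_0]$ gives $Ee^{-Z}-e^{-EZ}\ge c\operatorname{Var}Z$. Combining the two inequalities,

$$\operatorname{Var}Z\le C(p+\varepsilon^{1/q}m). \tag{A4}$$

It remains to show that, for $u\ge1$,

$$\omega(ur)\le C(m+u\operatorname{Var}Z). \tag{A5}$$

Indeed, (A4) and (A5) give (ii) when $u\le\varepsilon^{-1/q}$.

Divide $\mathcal R^q$ into cubes $\Delta$ of side $\ell=r/(2\sqrt q)$, and put $c_0=\ell^q/(4\tau r^q)$, a constant. Note that $vZ$ is the fraction of the ball of radius $r$ about $X_1$ that lies in $A$. If $E(vZ)<1-c_0$, then $m\ge c$ by (A3), and (A5) is trivial. Otherwise Chebyshev's inequality gives

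$$P(vZ\le1-2c_0)\le C\operatorname{Var}Z. \tag{A6}$$

Call a cube *full* if $A$ occupies at least half of it, and let $A'$ be the union of the full cubes. Then

$$|A\triangle A'|\le2\ell^{-q}\sum_\Delta|\Delta\cap A|\,|\Delta\setminus A|\le2\ell^{-q}\int_{|z|_\infty\le\ell}|A\setminus(A+z)|\,dz\le Cm.$$

Suppose a full cube shares a face with a cube that is not full. The ball of radius $r$ about any point of the first cube contains the second. So $vZ\le1-2c_0$ whenever $X_1$ falls in the first cube, and this happens with probability at least $cr^q$.

By (A6) there are at most $Cr^{-q}\operatorname{Var}Z$ such full cubes. The surface area of $A'$ is therefore at most $Cr^{-1}\operatorname{Var}Z$. Shifting one coordinate at a time gives $\omega_{A'}(ur)\le Cu\operatorname{Var}Z$. Since $\omega\le\omega_{A'}+2|A\triangle A'|$, (A5) follows. □

### *Proof of Lemma 6*

Any $n$ points of $[-1,1]^q$ can be joined by a path of length at most $C_1n^{1-1/q}$ [15]. For the lower bound, note that $l_n\ge\frac12\sum_id_i$ and $P(d_i\le\delta n^{-1/q})\le\tau\delta^q$. By Markov's inequality, with probability at least $1-2\tau\delta^q$, at least half of the $d_i$ exceed $\delta n^{-1/q}$. Take $\delta$ small and $c_1=\delta/4$. □

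### *Verification of the Note in Section 3.4*

For the widths $h=2^jr\le1$, $j\ge0$, put

$$I(h)=\frac1{n(n-1)}\sum_{i\ne i'}K_h(X_i-X_{i'}).$$

Let $H$ minimize $1/(nh^q)-I(h)$ over these widths. We have

$$1/v-EI(h)=\|1_A-K_h*1_A\|_1/(2v^2).$$

This lies between $c\,b(h)$ and $C\omega(h)$, so it is of order $\omega(h)$.

The variance formula for U-statistics gives $\operatorname{Var}I(h)\le C/n+C/(n^2h^q)\le C/n$. Hence $\Xi=\max_h|I(h)-EI(h)|$ satisfies $E\Xi^2\le C(\log n)/n$.

By (1), the minimum of $\omega(h)+1/(nh^q)$ over the grid is at most $Cm$. Therefore

$$\omega(H)+1/(nH^q)\le C(m+\Xi),$$

and in particular $E\omega(H)\le Cm$.

Define $t$ by $1/(nt^q)=m$. Since $H\ge r$, we have $(t/H)^q\le C\min(1+\Xi/m,\,1/m)$. Thus

$$E(t/H)^{5q/2}\le C+Cm^{-5/2}E\Xi^2\le C,$$

because $m^{-5/2}\le Cn^{5/6}$. Lemma 1(iii) with $\nu=5q/2$ now gives $R_A(H)\le Cm\le C'R_A^*$. □
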